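# Nearly Tight Bounds for a Structural Lemma in 2-Dimensional Packing, and Limits on Its Implications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural lemma of Bansal, Caprara, Jansen, Prädel and Sviridenko replaces the thin rectangles of a packing by slices of thickness $\delta$. If the long sides are at least $\varepsilon$ and take at most $d$ values in each direction, it loses at most $\delta f(d,\varepsilon)$ per type. For $d\ge2$ and $\varepsilon<1/2$, we show that the best possible $f$ is $\binom{d+m}{m}$ up to a factor polynomial in $1/\varepsilon$, where $m=\lceil 1/(2\varepsilon)\rceil-1$. In particular, it is $\Theta(d^m)$ for fixed $\varepsilon$, and no polynomial in $d$ and $1/\varepsilon$ suffices. The lower bound comes from a tiling of the square, and the upper bound from a short proof of the lemma that works in every dimension. We also limit the asymptotic approximation scheme for fractional bin packing that the lemma yields. Under the Exponential Time Hypothesis, accuracy $\alpha$ requires a running time with exponent $\Omega(1/(\alpha\log(1/\alpha)))$. Unless $P=NP$, no such scheme exists in three dimensions without rotations.

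## 1 Introduction

Approximation schemes for geometric packing usually start by showing that every packing can be made simple at a small cost. This is fairly easy when the bin may be slightly enlarged, since the extra room absorbs rounding errors. Bansal, Caprara, Jansen, Prädel and Sviridenko [2] gave a structural lemma that needs no extra room. From it they derived a polynomial-time approximation scheme (PTAS) for 2-Dim Geometric Knapsack with bounded profit/area ratios, and an asymptotic scheme (APTAS) for 2-Dim Fractional Bin Packing. The former is an ingredient of the absolute 2-approximations for 2-Dim Bin Packing [12,15].

The cost of the lemma is a constant $f(d,\varepsilon)$, which enters the exponent of the running time of both schemes. In this paper we ask how small this constant can be, and answer up to a factor polynomial in $1/\varepsilon$. Our main construction is a tiling with few item types in which some thin items are trapped in exponentially many separate slots. We also show that the APTAS can be neither made efficient nor extended to three dimensions, under standard assumptions.

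**Basic notions:** Items are axis-parallel rectangles or boxes, and a bin is a unit square or cube. Items are not rotated unless we say so. A *$(d,\varepsilon)$-instance* is a set $L\cup O\cup V$ of rectangles that fits into a bin and satisfies the following:

- the items in $L\cup O$ have width at least $\varepsilon$, and those in $L\cup V$ have height at least $\varepsilon$;
- at most $d$ widths occur in $O$, and at most $d$ heights occur in $V$.

The items of $O$ with a given width $w$ form a *type*. Its *supply* is their total height, and its *$\delta$-slice* is the $w\times\delta$ rectangle. Types, supplies and slices of $V$ are defined with the axes exchanged. A *$\delta$-packing* places all of $L$ and some $\delta$-slices into a bin. Its *loss* in a type is the supply minus $\delta$ times the number of slices of that type.

A *configuration* is a set of items that fits into a bin. $D$-Dim Fractional Bin Packing asks for nonnegative weights on configurations, of minimum sum, such that each item is covered with weight at least 1. An algorithm has *asymptotic guarantee* $1+\alpha$ if its value is at most $(1+\alpha)\,\mathrm{opt}(I)+O(1)$. We write $\|I\|$ for the length of the input, and ETH for the Exponential Time Hypothesis.

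**State-of-the-art:** In our terminology, the structural lemma is the following.

**Lemma 1 ([2]).** *There is a constant $f(d,\varepsilon)$ such that, for every $\delta>0$, every $(d,\varepsilon)$-instance has a $\delta$-packing with loss at most $\delta f(d,\varepsilon)$ in each type.*

The proceedings paper [2] gives no value for $f$ and defers the proof to a full version, which we have not seen. We know of no earlier lower bound on $f$. The closest quantitative statement that we know is by Khan and Sharma [18]. For packings without large items, they discard a small constant area and move the horizontal items to $(d+1)^{O(1/\varepsilon)}$ abscissae. The corridor decomposition of [1] likewise gives up a small constant fraction of the profit. Lower bounds on the number of containers in near-optimal knapsack solutions appear in [9,16], for instances with unboundedly many sizes.

In one dimension, fractional bin packing has a fully polynomial scheme [17]. For 2-Dim Geometric Knapsack, Grandoni et al. [11] proved W[1]-hardness, and Kar et al. [16] showed that accuracy $\alpha$ takes time $n^{\Omega(1/\alpha)}$ under the $k$-SUM conjecture. These reductions hide a few useful items among many useless ones, so they do not directly apply to a problem in which every item must be covered. Integral 2-Dim Bin Packing has no APTAS [3], and 3-Dim Geometric Knapsack has no PTAS [5], unless $P=NP$.

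**Our results:** Let $f^*(d,\varepsilon)$ be the infimum of the constants for which Lemma 1 holds. Throughout, $0<\varepsilon<1/2$, $m\geq 1$ is the largest integer with $m\varepsilon<1/2$, and
$$B:=\binom{d+m}{m}.$$

**Theorem 1.** *For all $d\ge2$ and $0<\varepsilon<1/2$,*
$$\frac{\varepsilon^2}{88}\,B\;\le\;f^*(d,\varepsilon)\;\le\;\frac{12}{\varepsilon^4}\,B .$$
*The lower bound holds already for instances with at most two items in $L$ and at most two widths in $O$.*

**Corollary 1.** *For fixed $\varepsilon<1/2$ we have $f^*(d,\varepsilon)=\Theta(d^{\lceil1/(2\varepsilon)\rceil-1})$. Moreover, $f^*(\lceil1/\varepsilon\rceil,\varepsilon)=2^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$.*

Our example uses a very small $\delta$. It therefore leaves room for a weaker lemma with a better constant and a loss of order, say, $\sqrt\delta$.

The proof of the upper bound does not use planarity. Call a box *large* if all its sides are at least $\varepsilon$. The *type* of any other box is its vector of side lengths, with each entry below $\varepsilon$ replaced by $*$. The *$\delta$-slice* of a type has $\delta$ in place of each $*$.

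**Theorem 2.** *Let $D\ge2$, $0<\varepsilon<1/2$ and $\delta>0$. Suppose that a set of boxes fits into $[0,1]^D$ and that those that are not large have at most $d$ types. Then the large boxes can be packed together with $\delta$-slices so that each type loses volume at most $12D\varepsilon^{-D-1}B\delta$.*

The remaining two results concern the APTAS of [2], and hold for arbitrary algorithms.

**Theorem 3.** *Assuming ETH, there is $c>0$ such that, for every sufficiently small fixed $\alpha>0$, no algorithm for 2-Dim Fractional Bin Packing has asymptotic guarantee $1+\alpha$ and running time $O(\|I\|^{c/(\alpha\log(1/\alpha))})$. This holds with and without $90^\circ$ rotations.*

**Theorem 4.** *Unless $P=NP$, there is no APTAS for 3-Dim Fractional Bin Packing without rotations.*

We begin with the algorithmic results (Section 2), continue with the upper bounds (Section 3), and end with the main construction (Section 4). The three sections are independent.

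**Longest chains:** We use the following fact, which underlies the packing classes of Fekete and Schepers.

**Observation 1 ([8]).** *Consider a finite family of points and open intervals on a line, with positive weights, in which any pairwise disjoint members have total weight at most 1. Then each member can be assigned an open subinterval of $(0,1)$, of length equal to its weight, so that disjoint members receive disjoint intervals.*

Indeed, start the interval of a member at the maximum weight of a pairwise disjoint subfamily lying entirely to its left.

## 2 Hardness of Fractional Bin Packing

This section proves Theorems 3 and 4. Both reductions use two rows of nearly equal rectangles, a device that goes back to [3,5,11].

Let $r\ge3$ be odd. A *label of class* $i\in\{1,\dots,r\}$ is a vector $(c_i,t)$. Here $c_1,\dots,c_{r-1}$ are the unit vectors of $\mathbb Z^{r-1}$, $c_r:=-(c_1+\dots+c_{r-1})$, and the *tag* $t$ is an integer vector.

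We read labels as integers, with the first coordinate most significant, in a base exceeding $2r$ times the largest absolute entry. A signed sum of $r$ labels then vanishes exactly when it vanishes as a vector, and the labels of class $r$ are smaller than all others. Let $U$ be the largest absolute value of a label, and let $\rho:=1/(6r^2U)$. Let $R(u)$ be the rectangle of width $1/r+\rho u$ and height $1/2-\rho u$. The *pair* of a label $u$ consists of $R(u)$ and $R(-u)$.

**Lemma 2.** *With or without rotations, at most $2r$ of these rectangles fit into a bin. Exactly $2r$ of them fit if and only if they are the pairs of $r$ labels, one of each class, whose tags sum to zero. In that case they fit without rotations, with the pair of class $r$ in the two left corners.*

*Proof.* Suppose that $2r$ or $2r+1$ rectangles fit. On each axis, weight their projections by the unperturbed lengths $1/r$ and $1/2$. Disjoint projections have total weight at most $1+(2r+1)\rho U<1+1/(2r)$. This weight is a multiple of $1/(2r)$, so it is at most 1. By Observation 1 the unperturbed rectangles fit too. Hence there are $2r$ of them, and they tile the bin.

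This tiling cuts a generic axis-parallel line into pieces of lengths $1/r$ and $1/2$. As $r$ is odd, the pieces on one line are all equal. Every horizontal line meets every vertical one, so all rectangles have the same orientation. After a reflection, none is rotated.

In the given packing, each rectangle is wider than $1/(r+1)$ and higher than $1/3$. So each contains in its interior exactly one of the $2r$ points $(i/(r+1),j/3)$ with $1\le i\le r$ and $j\in\{1,2\}$. The arguments $u$ have sum at most 0 in each row of points, and at least 0 in each column. All these sums therefore vanish, and we have the pairs of $r$ labels with a vanishing signed sum.

Let $n_i$ be the signed number of terms of class $i$ in this sum. The first $r-1$ coordinates give $n_1=\dots=n_r$. Since $\sum n_i$ is odd and at most $r$ in absolute value, there is one term of each class and all signs agree. Thus the tags sum to zero.

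Conversely, let $u_1\le\dots\le u_r$ have sum zero, so that all prefix sums are at most 0. Place $R(u_1),\dots,R(u_r)$ from left to right on the floor, and $R(-u_1),\dots,R(-u_r)$ likewise under the ceiling. The vertical ranges of $R(u_i)$ and $R(-u_j)$ overlap only if $j>i$. In that case the former ends at or before abscissa $i/r$, and the latter starts at or after it. ∎

**Two dimensions:** We need yes-instances in which the full bins cover all items evenly. We obtain them by masking a solution at random, in the manner of private circuits [14]. Routing networks keep the number of classes small, as in [7].

*Proof of Theorem 3.* By ETH and sparsification [13], there is $\beta>0$ such that satisfiability of circuits with $g$ NAND gates cannot be decided in time $O(2^{\beta g})$. Fix a power of two $K$, and pad the circuit so that $g=Ks$.

Let $a,b,e\in\mathbb F_2^g$ list the first inputs, second inputs and outputs of the gates. Append $g$ free bits to obtain $x\in\mathbb F_2^{4g}$. The wiring says that certain groups of entries of $x$ are equal. The output condition can be expressed in this way too, since a NAND gate whose output equals its first input forces that value to be 1. Let $\pi$ permute each group cyclically, and let $\circ$ denote the entrywise product. The circuit is satisfiable exactly when there is a solution to
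$$a\circ b+e+\mathbf 1=0,\qquad x+\pi x=0. \tag{1}$$

Write $x=y+z$, and cut each of $y,z$ into $4K$ *words* of $s$ bits. We describe (1) by a network of *nodes*. A node has at most three input words, and its output words are functions of these.

First, we compute $\pi y$ and $\pi z$ by Beneš networks [4] with $O(K\log K)$ nodes, each permuting the bits of two words. To build one, pair up the input words and pair up the output words. The bits form a $2s$-regular bipartite multigraph between the pairs, which splits into two $s$-regular subgraphs. One layer of nodes separates the two subgraphs, each is routed recursively, and a last layer merges them.

Now (1) becomes $5K$ equations between words. Each has the form $\mu_1+\dots+\mu_t=0$ with $t\in\{4,7\}$. A term $\mu_i$ is a constant, a word, or the product of a word from the $a$-part of $y$ or $z$ with one from the $b$-part of $y$ or $z$. For each equation take new words $\sigma_0,\dots,\sigma_{t-1}$, and let $\sigma_t$ be the same word as $\sigma_0$. Add $t$ nodes, the $i$-th of which reads $\sigma_{i-1}$ and the words in $\mu_i$, and outputs $\sigma_i=\sigma_{i-1}+\mu_i$. Add an empty node if necessary, so that the number $r=O(K\log K)$ of nodes is odd.

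The words can be given values consistent with all nodes exactly when (1) is solvable. Moreover, given a solution $x$, choose $y$ and all the words $\sigma_0$ independently and uniformly, and put $z:=x+y$. Then *the inputs of each single node are independent and uniform*. For a routing node, they are distinct bits of the uniform vector $y$, or of $z$. For an equation node, $\sigma_{i-1}$ is uniform and independent of $y$, and the two factors of a product are translates of disjoint parts of $y$.

Each node becomes a class, with a label for every assignment to its inputs. For every two nodes and every word they share, one tag coordinate holds the integer value of the word at the first node, its negative at the second, and 0 elsewhere. Thus the tags sum to zero exactly for consistent assignments. Repeat the labels within each class equally often, so that each class has $Q:=G2^{3s}$ of them, where $G$ is a constant. The instance $I$ consists of all their pairs, and has $2rQ$ items.

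If (1) is solvable, the random assignment and a uniform choice among repeated labels give, by Lemma 2, a random configuration containing each item with probability $1/Q$. Hence $\mathrm{opt}(I)\le Q$. Otherwise every configuration has at most $2r-1$ items, and $\mathrm{opt}(I)>(1+1/(2r))Q$.

Choose $K$ maximal with $r\le1/(4\alpha)$, so that $K=\Omega(1/(\alpha\log(1/\alpha)))$. For $G$ large enough, an asymptotic guarantee of $1+\alpha$ separates the two cases. Both $\|I\|$ and the construction time are $2^{3s}g^{O(1)}=O(2^{4g/K})$. So for large $K$ the running time cannot be $O(\|I\|^{\beta K/4})$. ∎

**Three dimensions:** Here we use Petrank's theorem on 3-dimensional matching [19]. The input consists of $M$ triples over three sets of size $n$, with each element in one, two or three triples. For some constant $\kappa>0$, it is NP-hard to distinguish inputs with a perfect matching from those in which every matching has size at most $(1-\kappa)n$. The spare labels below are borrowed from the reduction to 4-Partition in [10].

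*Proof of Theorem 4.* Take $G$ disjoint copies of the input, number all elements distinctly, and let $r=5$. The labels are as follows.

| Class | Object | Tag |
|---|---|---|
| 1 | element $x$ of a first set | $(x,0,0,\sigma,0)$ |
| 2 | element $y$ of a second set | $(0,y,0,\sigma,0)$ |
| 3 | element $z$ of a third set | $(0,0,z,-2\sigma,0)$ |
| 4 | triple $(x,y,z)$ of copy $j$ | $(-x,-y,-z,0,j)$ |
| 5 | copy $j$ | $(0,0,0,0,-j)$ |

An element lying in $t$ triples has one *genuine* label, with $\sigma=1$, and $t-1$ *spare* labels, with $\sigma=0$. Five tags, one per class, sum to zero exactly when they describe a copy, one of its triples, and the elements of that triple, all genuine or all spare.

Each label gives two boxes, whose bases are its pair. The boxes of class 5 are *pillars* of height 1, and all other boxes have height $1/M$. The heights in one copy sum to 10.

Suppose there is a perfect matching. Give the genuine labels to its triples and the spare labels to the other triples. By Lemma 2, each triple yields a layer of height $1/M$ that fits around the same two pillars. So each copy fits into one bin, and $\mathrm{opt}\le G$.

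Suppose instead that all matchings have size at most $(1-\kappa)n$. Cut any packed bin by $M$ generic horizontal planes at spacing $1/M$. A pillar meets all planes, and any other box meets exactly one. Each plane meets at most ten boxes.

The planes that meet ten boxes share their pillars, so they describe triples of a single copy. Those with genuine labels give a matching. Those with spare labels number at most $M-n$, the number of spare labels of class 1 in the copy. Hence at least $\kappa n\ge\kappa M/3$ planes meet at most nine boxes, and the heights in the bin sum to at most $10-\kappa/3$. It follows that $\mathrm{opt}>(1+\kappa/30)G$. Since $G$ is arbitrary, no additive constant closes this gap. ∎

## 3 An Upper Bound in Every Dimension

This section proves Theorem 2 and the upper bound in Theorem 1. Let $k:=\lfloor1/\varepsilon\rfloor\ge2$. We treat one axis at a time, and call the side of a box along that axis its *length*.

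**Lemma 3.** *Consider a packing in $[0,1]^D$, $D\ge2$, whose boxes are divided into* rigid *boxes and at most $d$ further* groups*. Suppose that the rigid boxes have length at least $\varepsilon$. Suppose also that, apart from at most $k^D$* special *ones, their lengths lie in a set $W$ with $|W|\le d$.*

*Then for every $\delta>0$ one can pack all rigid boxes together with copies of the other boxes, the length of each copy being reset to $\delta$, so that each group loses volume at most $12k^{D+1}B\delta$.*

The plan is to sample cross-sections about $\delta$ apart and thicken each to length $\delta$. Doing so may overfill the bin by $2k\delta$. We avoid this by taking no samples near certain sums of lengths, measured from both ends as in the meet-in-the-middle patterns of [6].

*Proof.* **Anchors and cells:** Let $\Sigma$ be the set of sums of at most $m$ elements of $W$, with repetition, so that $|\Sigma|\le B$. The *anchors* are the following points, for $s\in\Sigma$:

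- $e+s$, where $e$ is 0 or the right end of a special box;
- $e-s$, where $e$ is 1 or the left end of a special box.

Let $Z$ be the set of points at distance at most $2k\delta$ from an anchor. A *cell* is an interval $((i-1)\delta,i\delta)$, $i\in\mathbb Z$. It is *good* if it lies in $(0,1)$ and misses $Z$. The neighbourhood of an anchor meets at most $4k+1$ cells, and 1 is an anchor. So the good cells cover all of $[0,1]$ except for measure at most $2(k^D+1)(4k+1)B\delta$.

**Choosing the samples:** Call $x$ *generic* if it is neither $1/2$ nor an end of a box. For such $x$, let $v(x)\in[0,1]^d$ list the $(D-1)$-volumes of the cross-sections of the groups at $x$. The average of $v$ over a good cell is a convex combination of its values at finitely many generic points of the cell.

Suppose there are $n$ good cells, and regard the coefficients of these combinations as nonnegative variables. We impose $n+d$ equations: the coefficients in each cell sum to 1, and the sum of all $n$ combinations is unchanged. In a basic feasible solution, at most $d$ cells have more than one positive coefficient.

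Choose in each good cell a point with positive coefficient as its *sample*. Summing over the samples, for each group $j$ we obtain
$$\delta\sum_x v_j(x)\ \ge\ \int_0^1v_j-\bigl(2(k^D+1)(4k+1)B+d\bigr)\delta\ \ge\ \int_0^1v_j-12k^{D+1}B\delta, \tag{2}$$
where we used $k,D\ge2$ and $d\le B$.

**Bounding the chains:** Give each sample weight $\delta$, and give the open projection of each rigid box its length as weight. We claim that any family of pairwise disjoint samples and projections has weight at most 1.

The family contains at most $k$ projections. Let $F$ be their complement in $[0,1]$, and write $|\cdot|$ for measure. We must show that the family has at most $|F|/\delta$ samples. We may assume that it has a sample $x_0$, and by symmetry that $x_0<1/2$.

Consider a point $x\in F$ with $x<1/2$ and $|F\cap[0,x]|\le2k\delta$. Let $e$ be the right end of the last special projection of the family before $x$, or 0 if there is none. The projections of the family between $e$ and $x$ have lengths in $W$, and there are at most $m$ of them because $x<1/2$. The rest of $[e,x]$ has measure at most $2k\delta$. Hence $x\in Z$.

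Since $x_0\notin Z$, we have $|F\cap[0,x_0]|>2k\delta$. By the previous paragraph, the initial part of $F$ of measure $2k\delta$ lies in $Z$. Thus $|F\setminus Z|\le|F|-2k\delta$.

The cell of a sample in $F$ either lies in $F\setminus Z$ or contains one of the at most $2k$ ends of the projections in the family. So there are at most $|F\setminus Z|/\delta+2k\le|F|/\delta$ such samples, as claimed.

**The new packing:** Apply Observation 1 to the samples and projections. Move each rigid box along the axis to the interval assigned to its projection. For each other box and each sample in its projection, place a copy of the box on the interval assigned to the sample. Keep all other coordinates.

Suppose that two of the new boxes overlap on all other axes. Then they come either from one box and different samples, or from two boxes with disjoint projections. In both cases they have received disjoint intervals. So we have a packing, and (2) bounds its loss. ∎

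Every large box contains a point of $\{1/(k+1),\dots,k/(k+1)\}^D$ in its interior, so there are at most $k^D$ of them. We take these as the special boxes. Theorem 2 follows by applying Lemma 3 to each axis in turn. The groups are the types with $*$ on that axis, and copies inherit their type.

For Theorem 1, let the items of $L$ be special. Apply the lemma horizontally, with the types of $V$ as groups, and then vertically, with the types of $O$ as groups. Each type loses area at most $12k^3B\delta$. Its long side is at least $\varepsilon$, so its loss is at most $12B\delta/\varepsilon^4$.

## 4 A Lower Bound for the Structural Lemma

This section proves the lower bound in Theorem 1. The instance has a staircase of columns standing on the floor and another hanging from the ceiling. Rows of two widths fill the space between them, and each step leaves a very low slot for a wider row. We will show that, once the slices are thicker than these slots, no rearrangement makes room for the wider rows cheaply.

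**Many complementary sums:** For a set $P$ of integers, let $mP$ be the set of sums of exactly $m$ elements of $P$, with repetition.

**Lemma 4.** *There are a set $P$ of at most $d$ integers and an integer $c$ such that at least $\varepsilon^2B/4$ integers $a$ satisfy both $a\in mP$ and $c-a\in mP$.*

*Proof.* Let $q:=\binom{d+m-1}{m}\ge B/(m+1)$ be the number of multisets of size $m$ on $\{1,\dots,d\}$. Draw $p_1,\dots,p_d$ independently and uniformly from $\{0,\dots,q-1\}$. Two different multisets give the same sum with probability at most $1/q$. So for some outcome $P$, at most $2q$ ordered pairs of multisets, equal pairs included, give the same sum. By Cauchy–Schwarz, $|mP|\ge q/2$.

The at least $q^2/4$ ordered pairs from $mP$ have at most $2mq$ different sums. Some sum $c$ therefore occurs at least $q/(8m)$ times. Finally, $m(m+1)\le2m^2<1/(2\varepsilon^2)$. ∎

Let $a_1<\dots<a_N$ be these integers, so that $N\ge\varepsilon^2B/4$.

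**Description of the instance:** Put
$$w:=\tfrac34,\qquad \eta:=\tfrac1{4N},\qquad z:=\min\{\varepsilon/4,\ 1/2-\varepsilon\}.$$
For parameters $\gamma>0$ and $0<\theta<\gamma/2$, define
$$h_p:=\frac{1-\theta}{2m}+\gamma\Bigl(p-\frac c{2m}\Bigr)\quad(p\in P),\qquad y_i:=\frac{1-\theta}2+\gamma\Bigl(a_i-\frac c2\Bigr)\quad(1\le i\le N).$$
Both $y_i$ and $1-\theta-y_i$ are sums of $m$ of the heights $h_p$, and $y_{i+1}-y_i\ge\gamma>\theta$. Fix $\gamma$ so small that, for every $\theta<\gamma/2$:

1. all $h_p$ lie in $[\varepsilon,1]$;
2. all intervals $[y_i,y_i+\theta]$ lie in $(1/2-z,1/2+z)$;
3. every sum of heights $h_p$, with repetition, either equals $1-\theta$ or differs from it by at least $\gamma$.

This is possible because $h_p\to1/(2m)>\varepsilon$ and $y_i\to1/2$ as $\gamma\to0$. For property 3, a sum of exactly $2m$ heights lies in $1-\theta+\gamma\mathbb Z$, and any other sum differs from 1 by at least $1/(2m)-o(1)$. We choose $\theta$ at the end.

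Set $y_0:=1/2-z-\theta$ and $y_{N+1}:=1/2+z$. The following rectangles tile the bin.

| Rectangle | Horizontal range | Vertical range |
|---|---|---|
| lower large item | $[0,w]$ | $[0,1/2-z]$ |
| upper large item | $[1/4,1]$ | $[1/2+z,1]$ |
| floor column, $1\le i\le N$ | $[w+(i-1)\eta,\ w+i\eta]$ | $[0,y_i]$ |
| ceiling column, $1\le i\le N$ | $[(i-1)\eta,\ i\eta]$ | $[y_i+\theta,1]$ |
| wide row, $1\le i\le N$ | $[(i-1)\eta,\ w+i\eta]$ | $[y_i,y_i+\theta]$ |
| narrow row, $0\le i\le N$ | $[i\eta,\ w+i\eta]$ | $[y_i+\theta,y_{i+1}]$ |

The two large items form $L$, and the rows form $O$. Each column is cut into $m$ items with heights among the $h_p$, and these items form $V$. This is a $(d,\varepsilon)$-instance. The wide type has width $w+\eta$ and supply $N\theta$, and the area of $V$ is $(1-\theta)/4$.

**Analysis of an arbitrary packing:** Consider any $\delta$-packing of this instance. Call the items of $L$ and the slices of $O$ *broad*. They are wider than $1/2$, so no horizontal line passes through two of them. Let $\lambda$ be the measure of the heights at which there is no broad rectangle. In the tiling this measure is zero, so $\lambda$ is the sum of the losses in the two types of $O$.

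**Lemma 5.** *Suppose that $\delta>\theta$, that $\lambda\le\gamma/2$, and that the slices of $V$ have area greater than $(1-\theta)/4-\gamma\eta/2$. Then the wide slices have total height at most $4(\lambda+\theta)$.*

*Proof.* Let $L^-$ and $L^+$ be the lower and the upper large item in this packing. They leave three horizontal *bands*: below, between and above them. The bands have total height $2z<\varepsilon$, so no slice of $V$ fits within a band.

*Step 1: almost all pairs of lines are full.* For $x\in(0,1/4)$, consider the two vertical lines at $x$ and $x+w$. We ignore the finitely many $x$ for which one of them contains an edge. Let $v(x)$ be the total height of the slices of $V$ met by the two lines.

A rectangle of width $w$ meets exactly one of the lines. A wide slice with left edge at $l$ meets at least one, and it meets both exactly when $l<x<l+\eta$. Let $t$ be the measure of any set of heights, covered by broad rectangles, at which neither line meets a slice of $V$. At every other height covered by a broad rectangle, at most one line does. Hence
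$$v(x)\le(1-\lambda-t)+2\lambda=1+\lambda-t. \tag{3}$$

In particular $v(x)<1-\theta+\gamma$. By property 3, either $v(x)=1-\theta$, in which case we call $x$ *full*, or $v(x)\le1-\theta-\gamma$.

A vertical line with abscissa in $(1/4,3/4)$ meets both large items, and so it meets no slice of $V$. The area of these slices is therefore $\int_0^{1/4}v(x)\,dx$. By the assumption on the area, the points that are not full have measure less than $\eta/2$. So *every subinterval of $(0,1/4)$ of length $\eta/2$ contains a full point*.

*Step 2: the middle band contains no wide slice.* Such a slice would meet both lines for some full $x$. Suppose first that one line meets both large items. That line meets no slice of $V$, and the other line is blocked over a height $\delta$. Hence $v(x)\le1-\delta$.

Otherwise one line meets $L^+$ and the other meets $L^-$. On the first, all slices of $V$ lie below the wide slice. On the second, they all lie above it. Again $v(x)\le1-\delta$. Both cases contradict $v(x)=1-\theta$.

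*Step 3: the outer bands contain few wide slices.* Let $L^-$ have horizontal range $[l,l+w]$. Every wide slice in the bottom band sticks out of this range by at least $\eta/2$ on the left or on the right.

Suppose that those sticking out by this much on the left have total height $t>0$. Choose a full $x\in(l-\eta/2,l)$. The line at $x$ meets all these slices. The line at $x+w$ meets $L^-$, so it meets no slice of $V$ in the bottom band. Now (3) gives $1-\theta\le1+\lambda-t$, that is, $t\le\lambda+\theta$.

For the slices sticking out on the right, choose a full $x\in(l,l+\eta/2)$ and exchange the roles of the two lines. The top band is treated in the same way, using $L^+$. Adding the four bounds proves the lemma. ∎

**Proof of the lower bound:** Let $f$ be a constant for which Lemma 1 holds. Then $f\ge1$: if $O$ is a single unit square and $\delta$ is slightly above $1/2$, the loss is at least $1-\delta$. We show that $f\ge N/22$, so we may assume $f\le N$.

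Put $\delta:=2\theta$, and choose $\theta$ so small that $dN\delta<\gamma\eta/2$. Take a $\delta$-packing of our instance with loss at most $f\delta$ in each type. Then $\lambda\le2f\delta<\gamma/2$, and the area lost from $V$ is at most $df\delta<\gamma\eta/2$. Lemma 5 applies and gives
$$N\theta-f\delta\ \le\ 4(2f\delta+\theta).$$
Hence $N\le18f+4\le22f$. By Lemma 4, $f\ge\varepsilon^2B/88$, which completes the proof of Theorem 1. ∎

**Packings without loss:** The same instance shows that exact packings can be forced to be complicated. Cut the items of $O$ horizontally and those of $V$ vertically into finitely many pieces, and pack all the pieces in any way. Step 1 does not depend on their thickness, and now shows that every $x$ is full. By (3), wide pieces with a common left abscissa have total height at most $\theta$. So every such packing places the wide pieces at no fewer than $N\ge\varepsilon^2B/4$ different abscissae.
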